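\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\db}{\delta_\infty}
\newcommand{\ve}{\varepsilon}
\newcommand{\xs}{x_C^*}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Stochastic Gradient Descent with Relaxed Barrier Functions: Exact Convergence Conditions and Limit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the stochastic gradient algorithm of Dimitrieski, Cao and Ebenbauer, which samples one objective component and one constraint per iteration and handles the constraint by a relaxed logarithmic barrier. For a strongly convex objective and convex Lipschitz constraints, their sufficient conditions for almost sure convergence are replaced by necessary and sufficient ones. The barrier parameter may vanish, subject to a stability bound with a sharp constant. In that case no constraint qualification is needed, and the constraints may be sampled adaptively. For a barrier parameter proportional to the step size, we determine the limit law of the normalized error without assuming linear independence or strict complementarity. It is the stationary law of a diffusion in the critical cone with logarithmic repulsion from the faces. If a strictly complementary multiplier exists, the averaged iterate has the same asymptotic covariance as the optimal methods that know all constraints.
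\end{abstract}

\section{Introduction}
When an optimization problem has very many constraints, stochastic gradient descent (SGD) remains cheap only if the constraints are sampled as well. Random projection and feasibility methods of this kind were analyzed in \cite{nedic,wang,chak} under regularity conditions on the constraints. Penalty methods for linear constraints were analyzed in \cite{fercoq,li,huber}. In particular, \cite{huber} proves almost sure convergence to an exact solution and, in the strongly convex case, the rate $O(\log^{\tau}k/k)$ for function values at weighted averages, for any $\tau>0$.

Dimitrieski, Cao and Ebenbauer \cite{dce} proposed SGD with a relaxed logarithmic barrier, step sizes $\gamma_k$ and barrier parameters $\delta_k=\db+\ve_k$. Their Theorem~1 concerns affine constraints, a feasible set with non-empty interior, uniform sampling and $\db>0$. It states that the iterates converge almost surely to the minimizer of the barrier problem if
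\begin{equation}\label{old}
\sum\nolimits_k\gamma_k=\infty,\qquad \sum\nolimits_k\gamma_k^2<\infty,\qquad \sum\nolimits_k\gamma_k\ve_k<\infty .
\end{equation}
Recently, this algorithm was combined with adaptive constraint sampling in \cite{muller}, where the convergence analysis is deferred to later work.

Exact asymptotics are known for methods with full constraint information. Duchi and Ruan \cite{duchi} identified the optimal asymptotic covariance. Davis, Drusvyatskiy and Jiang \cite{davis} showed that averaged projected SGD attains it under linear independence and strict complementarity. Reflected diffusions arise as limits of projected stochastic approximation in \cite{buche}, and projections onto an affine subspace at random times are treated in \cite{liang}. We know of no corresponding results for algorithms that see a single inequality constraint per iteration.

The contribution of this paper is a sharp analysis of the unmodified iteration of \cite{dce}. First, we replace \eqref{old} by necessary and sufficient conditions, for nonlinear convex constraints. The result includes $\db=0$ under a stability bound, and the only regularity it asks of the feasible set is that it be non-empty. Second, for $\delta_k$ proportional to $\gamma_k$, we find the limit law of the last iterate and an exact formula for its weighted mean square error. The asymptotic error is bounded independently of the number of constraints, the size of the multipliers and any error bound constant. Third, we characterize when averaging attains the optimal covariance. As a by-product, the sampler of \cite{muller} is shown to identify the active set in finite time.

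Section~\ref{sec:main} contains the setting, the results and their proofs, with auxiliary estimates postponed to Section~\ref{sec:app}. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} lists open questions.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $z_+:=\max(z,0)$ and $\overline{1:m}:=\{1,\dots,m\}$. The pseudoinverse of $A$ is $A^\dagger$, convergence in distribution is denoted by $\Rightarrow$, and a.s.\ abbreviates almost surely. The letter $C$ denotes deterministic constants that do not depend on $k$ and may change from line to line.

\section{Problem Statement and Main Results}\label{sec:main}
We study the problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j\in\overline{1:m},
\end{equation}
with $\mathcal C^1$ functions $f_i$ and $g_j$, under the following assumptions.

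\begin{assump}\label{a1}
Every $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex with $\mu>0$.
\end{assump}

\begin{assump}\label{a2}
The feasible set is non-empty. Every $g_j$ is convex and satisfies $\|\nabla g_j\|\le\bar a$ on $\R^d$, where $\bar a>0$.
\end{assump}

Both are weaker than the assumptions of \cite{dce}. For instance, an ellipsoid $x^\top Qx\le1$ is admissible in the form $\sqrt{1+x^\top Qx}-\sqrt2\le0$. Let $\xs$ be the minimizer of \eqref{prob}.

\begin{dfn}[\cite{dce}]
For $\delta>0$, the relaxed logarithmic barrier is
\[
B(z,\delta):=\begin{cases}-\delta\log(-z),& z<-\delta,\\[2pt] \dfrac{(z+2\delta)^2}{2\delta}-\dfrac\delta2-\delta\log\delta,& z\ge-\delta.\end{cases}
\]
\end{dfn}

Its derivative in $z$ is $\beta(z/\delta)$, where $\beta(t)=-1/t$ for $t<-1$ and $\beta(t)=t+2$ for $t\ge-1$. The function $\beta$ is positive, increasing and $1$-Lipschitz, and $t\le\beta(t)\le2+t_+$. For $\delta>0$, let $x^*(\delta)$ be the minimizer of the $\mu$-strongly convex function $\Phi_\delta:=f+\frac1m\sum_jB(g_j,\delta)$. We set $x^*(0):=\xs$.

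The algorithm of \cite{dce} is
\begin{equation}\label{sgd}
X_{k+1}=X_k-\gamma_k\Big(\nabla f_{i_k}(X_k)+\beta\big(g_{j_k}(X_k)/\delta_k\big)\nabla g_{j_k}(X_k)\Big),\qquad X_0=x_0\in\R^d.
\end{equation}
Here $\gamma_k>0$ and $\delta_k=\db+\ve_k>0$ are deterministic, with $\db\ge0$ and $\ve_k\ge0$.

\begin{assump}\label{a3}
There are a filtration $\{\mathcal F_k\}$ and a constant $\underline\pi>0$ such that $(i_k,j_k)$ is $\mathcal F_{k+1}$-measurable and
\[
\Pb(i_k=i\mid\mathcal F_k)=1/n,\qquad \pi_{k,j}:=\Pb(j_k=j\mid\mathcal F_k)\ge\underline\pi
\]
for all $i,j,k$. If $\db>0$, then $\pi_{k,j}=1/m$.
\end{assump}

Thus for $\db=0$ the constraint sampling may depend on the whole past, as for the projection methods in \cite{wang}. We write $\E_k:=\E[\,\cdot\mid\mathcal F_k]$ and $t_k:=\sum_{l<k}\gamma_l$.

If $\sum_k\gamma_k=\infty$, we split the indices into consecutive blocks $I_0,I_1,\dots$, closing each block as soon as its step sizes sum to at least $1$. For $\eta\in(0,1]$, let
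\[
N_r(\eta):=\min\Big\{|S|:\ S\subseteq I_r,\ \sum\nolimits_{k\in S}\gamma_k\ge\eta\Big\}.
\]

\begin{thm}\label{t1}
Fix $\bar a$, $\db$, $\{\gamma_k\}$ and $\{\ve_k\}$. If $\db=0$, suppose that
\begin{equation}\label{stab}
\limsup_{k\to\infty}\ \bar a^2\gamma_k/\delta_k<2 .
\end{equation}
Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] The sequences satisfy
\begin{equation}\label{rules}
a)\ \sum_k\gamma_k=\infty,\qquad
b)\ \sum_r2^{-N_r(\eta)}<\infty\ \ \forall\eta\in(0,1],\qquad
c)\ \lim_{r\to\infty}\sum_{k\in I_r}\gamma_k\min(\ve_k,1)=0 .
\end{equation}
\item[(ii)] $X_k\to x^*(\db)$ a.s.\ for every $x_0$, whenever Assumptions \ref{a1}--\ref{a3} hold.
\item[(iii)] $X_k\to x^*(\db)$ a.s.\ for some $x_0$, with uniform sampling, on the single problem with $d=n=2$, $m=1$ and
\begin{equation}\label{test}
f_{1,2}(x)=\tfrac12\|x\|^2\pm x',\qquad g_1(x)=\bar a x''-1,\qquad x=(x',x'').
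\end{equation}
\end{enumerate}
The constant $2$ in \eqref{stab} cannot be increased. If $\{\gamma_k\}$ is bounded and $\liminf_k\bar a^2\gamma_k/\delta_k>2$, then there are a problem with two affine constraints and an $x_0$ such that Assumptions \ref{a1}--\ref{a3} hold and $\|X_k\|\to\infty$ with positive probability.
\end{thm}

Appendix~2 shows that \eqref{old} implies \eqref{rules}, so Theorem~\ref{t1} contains the theorem of \cite{dce}. It also shows that for non-increasing sequences \eqref{rules} is equivalent to
\begin{equation}\label{mono}
\sum\nolimits_k\gamma_k=\infty,\qquad\gamma_k\log k\to0,\qquad\ve_k\to0 .
\end{equation}
The condition $\gamma_k\log k\to0$ is a classical sufficient one for stochastic approximation with a fixed vector field and bounded noise \cite{benaim}. For $\db=0$, however, the vector field in \eqref{sgd} varies with $k$ and its slope grows like $1/\delta_k$. The barrier step then acts as a relaxed projection, and \eqref{stab} corresponds to the range $(0,2)$ of relaxation parameters \cite{motzkin}.

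We now turn to the size and shape of the error. Let $\db=0$ and
\begin{equation}\label{tune}
\gamma_k=\gamma_0(k+1)^{-\alpha},\quad0<\alpha\le1,\qquad\delta_k=\theta\gamma_k,\quad\theta>\bar a^2/2,\qquad\chi<2\mu,
\end{equation}
where $\chi:=1/\gamma_0$ if $\alpha=1$ and $\chi:=0$ otherwise. Put $c:=\nabla f(\xs)$, $a_j:=\nabla g_j(\xs)$ and $J:=\{j:g_j(\xs)=0\}$. The set of Lagrange multipliers is
\[
\cM:=\Big\{\lambda\ge0:\ c+\sum\nolimits_j\lambda_ja_j=0,\ \lambda_j=0\text{ for }j\notin J\Big\}.
\]

\begin{assump}\label{a4}
The functions $f$ and $g_j$ are $\mathcal C^3$ near $\xs$, and $\cM\neq\emptyset$. With $H_j:=\nabla^2g_j(\xs)$, the matrix $H:=\nabla^2f(\xs)+\sum_j\lambda_jH_j$ is the same for all $\lambda\in\cM$.
\end{assump}

The conditions on $\cM$ and $H$ hold for every system of affine constraints, and whenever there is exactly one multiplier. Let $J_+:=\{j:\lambda_j>0\text{ for some }\lambda\in\cM\}$ and $J_0:=J\setminus J_+$. Since $\cM$ is convex, some $\lambda^\circ\in\cM$ is positive on all of $J_+$. Thus $J_0=\emptyset$ means that a strictly complementary multiplier exists. With $s_j(y):=-a_j^\top y$, define
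\[
\cT:=\{y:s_j(y)=0,\ j\in J_+\},\qquad\cK:=\{y\in\cT:s_j(y)\ge0,\ j\in J_0\}.
\]
The set $\cK$ is the critical cone. Let $P$ be the orthogonal projector onto $\cT$, and put
\[
A:=P\big(H-\tfrac\chi2I\big)P,\qquad\xi_k:=\nabla f_{i_k}(\xs)-c,\qquad\Sigma:=\E[\xi_k\xi_k^\top].
\]
Note that $A\succeq(\mu-\chi/2)P$.

\begin{dfn}\label{d2}
Let $\pi_j>0$ for $j\in J_0$. A \emph{barrier diffusion} is a continuous $\cK$-valued process $\{Y(t)\}_{t\in\R}$ with $\sup_t\E\|Y(t)\|^2<\infty$ that satisfies, pathwise,
\begin{equation}\label{sde}
dY=-AY\,dt+dW-\sum_{j\in J_0}Pa_j\,d\Lambda_j,\qquad s_j(Y)\,d\Lambda_j=\theta\pi_j\,dt\quad(j\in J_0).
\end{equation}
Here $W$ is a two-sided Brownian motion with covariance $P\Sigma P$, and the $\Lambda_j$ are continuous non-decreasing processes.
\end{dfn}

The second relation in \eqref{sde} is the perturbed complementarity condition of barrier methods. Inside $\cK$, it produces the drift of the potential $-\theta\sum_{j\in J_0}\pi_j\log s_j(y)$. Diffusions with logarithmic repulsion were studied in \cite{cepa}.

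\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a4} and \eqref{tune} hold. For each $j\in J_0$, suppose that $\pi_{k,j}$ converges in probability to a constant $\pi_j$.
\begin{enumerate}
\item[(i)] For every $\tau>0$, a.s., $\|X_k-\xs\|=o(\gamma_k^{1/2-\tau})$ and $\max_jg_j(X_k)_+=o(\gamma_k^{1-\tau})$.
\item[(ii)] A barrier diffusion $Y$ exists, is unique in law and is stationary. Moreover,
\[
(X_k-\xs)/\sqrt{\gamma_k}\ \Rightarrow\ Y(0),
\]
and all moments converge. The limit is a centered Gaussian vector if and only if $J_0=\emptyset$. In all cases,
\begin{equation}\label{mse}
\lim_{k\to\infty}\gamma_k^{-1}\,\E\big[(X_k-\xs)^\top A(X_k-\xs)\big]=\tfrac12\tr(P\Sigma P)+\theta\sum_{j\in J_0}\pi_j .
\end{equation}
\item[(iii)] Let $1/2<\alpha<1$ and $\bar X_k:=\frac1k\sum_{l<k}X_l$. If $J_0=\emptyset$, then
\begin{equation}\label{clt}
\sqrt k\,(\bar X_k-\xs)\ \Rightarrow\ \mathcal N\big(0,\ (PHP)^\dagger\,\Sigma\,(PHP)^\dagger\big).
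\end{equation}
If $J_0\ne\emptyset$, then $\sqrt k\,\|\bar X_k-\xs\|\to\infty$ in probability.
\end{enumerate}
\end{thm}

For $\gamma_k=1/(\mu(k+1))$, part (ii) gives
\[
\lim_{k\to\infty}k\,\E\|X_k-\xs\|^2\le(\tr\Sigma+2\theta)/\mu^2 ,
\]
a bound in which $m$ does not appear. If $J_0=\emptyset$, the limit laws do not depend on the constraint sampling at all. For linearly independent active gradients, the covariance in \eqref{clt} is the local minimax bound of \cite{duchi,davis}. That bound applies to all procedures that know every constraint and learn the objective from $k$ independent samples. Algorithm \eqref{sgd} attains it with one constraint evaluation per iteration and no projection.

In the proofs we write
\[
e_k:=X_k-x^*(\db),\quad G_k:=\nabla f_{i_k}(X_k),\quad z_k:=g_{j_k}(X_k),\quad\nu_k:=\nabla g_{j_k}(X_k),\quad p_k:=\beta(z_k/\delta_k).
\]
With $v_k:=G_k+p_k\nu_k$, we have $e_{k+1}=e_k-\gamma_kv_k$. Also, $\|G_k\|+|z_k|\le C(1+\|e_k\|)$. Theorem~\ref{t1} rests on two lemmas, proved in Appendices 1 and 2. The first says that the barrier step is as effective as a hinge penalty of any fixed weight $M$, up to an error of order $\gamma_k\delta_k$.

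\begin{lemma}\label{l1}
Suppose that \eqref{stab} holds. For every $M\ge0$ there is a constant $C$ such that, for all large $k$ and all $w\in\R^d$,
\[
\|w-\gamma_kv_k\|^2\le\|w\|^2-2\gamma_k\big(G_k^\top w+M(z_k)_+\big)+C\Big(\gamma_k^2\|G_k\|^2+\gamma_k\delta_k+(z_k-\nu_k^\top w)_+^2\Big).
\]
\end{lemma}

\begin{lemma}\label{l2}
Suppose that a) and b) in \eqref{rules} hold. Then $\gamma_k\to0$, and every uniformly bounded real martingale difference sequence $\{\zeta_k\}$ satisfies
\[
\lim_{r\to\infty}\ \max_{l\in I_r}\Big|\sum\nolimits_{k\in I_r,\,k\le l}\gamma_k\zeta_k\Big|=0\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t1}]
Clearly (ii) implies (iii). We show in Steps 1 and 2 that (i) implies (ii), and in Step 3 that (iii) implies (i). Step 4 treats the constant $2$.

\textbf{Step 1:} Assume (i) and fix $\tau>0$. We claim that there are $\mathcal F_{k+1}$-measurable $h_k$ such that, for large $k$,
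\begin{gather}
\|e_{k+1}\|^2\le\|e_k\|^2-2\gamma_kh_k+C\gamma_k\big(\gamma_k+\min(\ve_k,1)\big)(1+\|e_k\|^2),\label{basic}\\
|h_k|\le C(1+\|e_k\|^2),\qquad\E_kh_k\ge\tfrac\mu2\|e_k\|^2-\tau.\label{hk}
\end{gather}

If $\db>0$, put $\tilde v_k:=G_k+\beta(z_k/\db)\nu_k$ and $h_k:=\tilde v_k^\top e_k$. Both $\|v_k\|$ and $\|\tilde v_k\|$ are at most $C(1+\|e_k\|)$, and
\[
\|v_k-\tilde v_k\|\le\bar a|z_k|\frac{\ve_k}{\delta_k\db}\le C\min(\ve_k,1)(1+\|e_k\|).
\]
Since $\E_kh_k=\nabla\Phi_{\db}(X_k)^\top e_k\ge\mu\|e_k\|^2$, the claim follows.

Now let $\db=0$. The set $\{f\le f(\xs)-\tau\}$ is compact and contains no feasible point, so $\sum_j(g_j)_+$ is bounded away from zero on it. Hence there is an $M$ with
\[
f(x)-f(\xs)+M\underline\pi\sum\nolimits_jg_j(x)_+\ge-\tau\qquad\text{for all }x\in\R^d.
\]
Put $h_k:=G_k^\top e_k+M(z_k)_+$. Then \eqref{hk} follows from $(z_k)_+\le\bar a\|e_k\|$ and from $\nabla f(X_k)^\top e_k\ge f(X_k)-f(\xs)+\frac\mu2\|e_k\|^2$. By convexity, $z_k-\nu_k^\top e_k\le g_{j_k}(\xs)\le0$. So Lemma~\ref{l1} with $w=e_k$ gives \eqref{basic} when $\delta_k\le1$. When $\delta_k>1$, we have $\|v_k\|\le C(1+\|e_k\|)$ and $\min(\ve_k,1)=1$, and \eqref{basic} follows by expanding the square.

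\textbf{Step 2:} Let $V_k:=\log(1+\|e_k\|^2)$. Fix $\bar V>0$ and apply Step 1 with $3\tau=\mu(1-e^{-\bar V})$. The variables $\hat h_k:=2h_k/(1+\|e_k\|^2)$ are uniformly bounded, and $\E_k\hat h_k\ge\mu(1-e^{-V_k})-2\tau$. The latter is at least $\tau$ when $V_k\ge\bar V$. By \eqref{basic} and concavity of the logarithm,
\[
V_{k+1}\le V_k-\gamma_k\E_k\hat h_k+\gamma_kb_k,\qquad b_k:=\E_k\hat h_k-\hat h_k+C\big(\gamma_k+\min(\ve_k,1)\big).
\]
In particular, $V_{k+1}\le V_k+C\gamma_k$.

Let $0<\eta<\tau$. The indices $l,\dots,k-1$ meet at most $t_k-t_l+2$ blocks. By Lemma~\ref{l2} and c), there is therefore a.s.\ an $l_0$ with
\[
\sum\nolimits_{l\le l'<k}\gamma_{l'}b_{l'}\le\eta(1+t_k-t_l)\qquad\text{for }k\ge l\ge l_0 .
\]
If $l\ge l_0$ and $V_l,\dots,V_{k-1}\ge\bar V$, it follows that
\[
0\le V_k\le V_l+\eta-(\tau-\eta)(t_k-t_l).
\]
By a), we thus have $V_k<\bar V$ infinitely often. During an excursion above $\bar V$ that starts at $l>l_0$, we have $V_k\le\bar V+C\gamma_{l-1}+\eta$. Hence $\limsup_kV_k\le\bar V+\eta$. As $\bar V$ and $\eta$ can be arbitrarily small, $e_k\to0$ a.s.

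\textbf{Step 3:} Assume (iii). On problem \eqref{test}, with independent uniform signs $\sigma_k$,
\[
X'_{k+1}=X'_k-\gamma_k(X'_k+\sigma_k),\qquad X''_{k+1}=X''_k-\gamma_k\big(X''_k+\bar a\beta(z_k/\delta_k)\big).
\]
Since $X_k'\to0$ a.s., the first recursion forces $\gamma_k\to0$. Choose $l$ with $\gamma_k<1$ for $k>l$. Flipping $\sigma_l$ preserves the law of the signs and changes $X_k'$ by $\pm2\gamma_l\prod_{l<l'<k}(1-\gamma_{l'})$. This product must therefore tend to zero, which gives a).

Summing the first recursion over $I_r$ shows that $\sum_{k\in I_r}\gamma_k\sigma_k\to0$ a.s. The events $\{\sum_{k\in I_r}\gamma_k\sigma_k\ge\eta\}$ are independent. Each has probability at least $2^{-N_r(\eta)-1}$, because it occurs when the $N_r(\eta)$ largest steps carry the sign $+$ and the remaining sum is non-negative. The second Borel--Cantelli lemma gives b).

The limit of $X_k''$ is $-\bar ap^*$, and that of $z_k$ is $z^*=-1-\bar a^2p^*$. Here $p^*=\beta(z^*/\db)$ if $\db>0$, and $p^*=0$ otherwise. On $z\le-1/2$, the map $z\mapsto\beta(z/\delta)$ is $2$-Lipschitz for every $\delta>0$. Summing the second recursion over $I_r$ therefore yields
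\[
\sum\nolimits_{k\in I_r}\gamma_k\psi(\ve_k)\to0,\qquad\psi(\ve):=\beta\big(z^*/(\db+\ve)\big)-p^*,\quad\psi(0):=0.
\]
Since $z^*<0$, the function $\psi$ is increasing and has a positive right derivative at $0$. Hence $\psi(\ve)\ge\min(\ve,1)/C$, which gives c).

\textbf{Step 4:} Suppose that $\bar a^2\gamma_k/\delta_k\ge2+2\kappa$ for $k\ge k_1$, where $\kappa>0$. Choose $\tau>0$ with $(1-\tau)(1+\kappa)>1$, and $\mu>0$ with $\mu\sup_k\gamma_k\le\tau$. Take $d=n=1$, $f(x)=\mu x^2/2$, $g_{1,2}(x)=\pm\bar ax-1$ and uniform sampling.

Let $|X_k|\ge R:=(2+2\kappa)/(\kappa\bar a)$, so that exactly one constraint is violated. If the other one is drawn, then $|X_{k+1}|\ge(1-\tau)|X_k|$. If the violated one is drawn and $k\ge k_1$, then $\beta(t)\ge t$ gives
\[
|X_{k+1}|\ge(2+2\kappa)(|X_k|-1/\bar a)-|X_k|\ge(1+\kappa)|X_k|.
\]
For $x_0=R(1-\tau)^{-k_1}$, we have $|X_{k_1}|\ge R$ with probability at least $2^{-k_1}$. From then on, and as long as $|X_k|\ge R$, the increments of $\log|X_k|$ dominate those of a random walk with equally likely steps $\log(1-\tau)$ and $\log(1+\kappa)$. This walk has positive drift. With positive probability, it never falls below its starting point and tends to infinity.
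\end{proof}

Steps 1 and 2 also cover infinitely many constraints. Let the $j_k$ be i.i.d.\ on an arbitrary index space, with $g_j(x)$ measurable in $j$ and $\sup_j|g_j(0)|<\infty$. Call $x$ feasible if $g_j(x)\le0$ for almost every $j$. The argument is unchanged once $\frac1m\sum_j$ and $\underline\pi\sum_j$ are read as expectations.

For Theorem~\ref{t2}, we write $Z_k\prec\gamma_k^b$ if $\E\|Z_k\|^q=O(\gamma_k^{q(b-\tau)})$ for all $q\ge1$ and $\tau>0$. By H\"older's inequality, such bounds can be multiplied. Under \eqref{tune}, Markov's inequality and the Borel--Cantelli lemma show that $Z_k\prec\gamma_k^b$ implies $\|Z_k\|=o(\gamma_k^{b-\tau})$ a.s.\ for all $\tau>0$. The next lemma is proved in Appendices 3 and 4.

\begin{lemma}\label{l3}
Let Assumptions \ref{a1}--\ref{a4} and \eqref{tune} hold.
\begin{enumerate}
\item[(a)] $\E\|e_k\|^{2q}=O(\gamma_k^q)$ for all $q\ge1$. Of Assumption~\ref{a4}, this part uses only $\cM\ne\emptyset$.
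\item[(b)] $D_k:=\dist(e_k,\cK)\prec\gamma_k$. Also, $\max_jg_j(X_k)_+\prec\gamma_k$ and $p_k\prec1$.
\item[(c)] There are $\mathcal F_k$-measurable $y_k\in\cT$ with $y_k-e_k\prec\gamma_k$ and
\begin{equation}\label{shadow}
y_{k+1}=y_k-\gamma_k\big(PHy_k+P\xi_k+\zeta_k+R_k+\one\{j_k\in J_0\}\,p_k\hat a_k\big).
\end{equation}
Here $\zeta_k\prec\gamma_k^{1/2}$ is a martingale difference, $R_k\prec\gamma_k$, and $\hat a_k-Pa_{j_k}\prec\gamma_k^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t2}]
Part (i) follows from Lemma~\ref{l3}(a),(b). For (ii), we use shifted interpolations as in \cite{kushner}. We show that they are tight, that every limit solves \eqref{sde}, and that \eqref{sde} determines the law. The estimates in Steps 2 and 4 adapt those of Tanaka \cite{tanaka} for reflection in convex sets, and the coupling in Step 4 is that of Yamada and Watanabe \cite{yamada}.

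\textbf{Step 1:} We rescale the recursion. Put $Y_k:=y_k/\sqrt{\gamma_k}$ and $\ell_k:=\one\{j_k\in J_0\}\sqrt{\gamma_k}\,p_k$. By Lemma~\ref{l3}, every moment of $Y_k$ is bounded in $k$. We have $\sqrt{\gamma_k/\gamma_{k+1}}=1+\chi_k\gamma_k/2$ with $\chi_k\to\chi$. Hence \eqref{shadow} becomes
\begin{equation}\label{scaled}
Y_{k+1}-Y_k=F_{k+1}-F_k-\ell_k\hat a_k,\qquad F_{k+1}-F_k:=-\gamma_kAY_k-\sqrt{\gamma_k}P\xi_k+\rho_k,
\end{equation}
where $F_0:=0$ and $\rho_k=\frac12(\chi_k-\chi)\gamma_kY_k-\sqrt{\gamma_k}\zeta_k+\rho_k'$ with $\rho_k'\prec\gamma_k^{3/2}$.

The barrier satisfies $|\delta_k/p_k+z_k|\le\delta_k+(z_k)_+$. Indeed, the left side vanishes if $z_k<-\delta_k$, and otherwise $0<\delta_k/p_k\le\delta_k$. For $j_k\in J_0$ we also have $|z_k-a_{j_k}^\top y_k|\le C\|e_k\|^2+\bar a\|y_k-e_k\|$, by \eqref{taylor} below. Lemma~\ref{l3} therefore gives
\begin{equation}\label{compl}
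\one\{j_k\in J_0\}\,\delta_k=\ell_k\big(s_{j_k}(Y_k)+\eta_k\big)\qquad\text{with }\eta_k\prec\gamma_k^{1/2}.
\end{equation}
Each of the five terms in
\[
\phi_l:=\sup_{k\ge l}\Big(\ell_k+|\eta_k|+\dist(Y_k,\cK)+\|\hat a_k-Pa_{j_k}\|+\|Y_{k+1}-Y_k\|\Big)
\]
is $\prec\gamma_k^{1/2}$. Hence $\phi_l\to0$ a.s.

\textbf{Step 2:} We bound the accumulated barrier force when $J_0\ne\emptyset$. There is a $u\in\cT$ with $s_j(u)\ge1$ for all $j\in J_0$. Otherwise, Gordan's alternative gives a non-zero $\lambda'\ge0$ supported on $J_0$ with $\sum_j\lambda_j'Pa_j=0$. Then $\sum_j\lambda'_ja_j=\sum_j\lambda''_ja_j$ for some $\lambda''$ supported on $J_+$. So $\lambda^\circ+\tau(\lambda'-\lambda'')\in\cM$ for small $\tau>0$, contradicting the definition of $J_0$.

Fix $l<k$ and put
\[
Q:=\sum_{l\le r<k}\ell_r,\qquad\omega:=\max_{l\le r\le k}\|F_r-F_l\|,\qquad Z_r:=-\sum_{l\le r'<r}\ell_{r'}Pa_{j_{r'}} .
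\]
By \eqref{scaled}, $\|Z_r-(Y_r-Y_l)\|\le\omega+\phi_lQ$ for $l\le r\le k$. For $j\in J_0$ we have $s_j(Y_l)\ge-\bar a\phi_l$, and so $s_j(Z_r)\le s_j(Y_r)+\bar a(\phi_l+\omega+\phi_lQ)$. Using \eqref{compl}, we obtain
\[
\|Z_{r+1}\|^2-\|Z_r\|^2=2\ell_rs_{j_r}(Z_r)+\ell_r^2\|Pa_{j_r}\|^2\le2\delta_r+C\ell_r(\phi_l+\omega+\phi_lQ).
\]
Since $Q\le u^\top Z_k$, summation over $r$ gives
\[
Q^2/\|u\|^2\le2\theta(t_k-t_l)+CQ(\phi_l+\omega)+C\phi_lQ^2 .
\]
Once $\phi_l$ is below a fixed positive constant, this implies
\begin{equation}\label{osc}
\sum_{l\le r<k}\ell_r\le C\Big(\sqrt{t_k-t_l}+\max_{l\le r\le k}\|F_r-F_l\|+\phi_l\Big).
\end{equation}

\textbf{Step 3:} We pass to the limit. For $K\ge0$, let $Y^K$ be piecewise linear with $Y^K(t_k-t_K)=Y_k$, and constant to the left of $-t_K$. In the same way, let $F^K$, $W^K$, $\Lambda_j^K$ and $\Theta_j^K$, for $j\in J_0$, vanish at $0$ and have the increments
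\[
F_{k+1}-F_k,\qquad-\sqrt{\gamma_k}P\xi_k,\qquad\ell_k\one\{j_k=j\},\qquad\delta_k\one\{j_k=j\},
\]
respectively. Fix a compact time interval and let $K\to\infty$. The smallest index involved then tends to infinity.

The $\xi_k$ are i.i.d., centered and bounded, so $W^K\Rightarrow W$ by the invariance principle. The partial sums of $\rho_k$ tend to zero uniformly in probability, by Doob's inequality for the martingale part and by first moments for the rest. The paths with increments $\gamma_kAY_k$ have derivatives whose expected squared $L^2$ norms are bounded, so they are tight. Thus $F^K$ is tight in the space of continuous paths. By \eqref{osc} the same holds for $\Lambda_j^K$, and by \eqref{scaled} for $Y^K$.

Next, $\Theta_j^K(t)\to\theta\pi_jt$ in probability. Indeed, its martingale part has variance at most $\sum\delta_k^2\to0$, with the sum taken over the interval, and $\E|\pi_{k,j}-\pi_j|\to0$. By \eqref{compl},
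\[
\Theta_j^K(t)-\int_0^ts_j(Y^K)\,d\Lambda_j^K\to0\quad\text{in probability},
\]
because $\phi_l\to0$ and $\Lambda_j^K$ is bounded in probability. For non-decreasing integrators, this integral is continuous in the pair of paths under locally uniform convergence. Together with \eqref{scaled}, this shows that every weak limit point of $(Y^K,W^K,\Lambda^K)$ on $\R$ satisfies \eqref{sde}. Its first component takes values in $\cK$ and, by Fatou's lemma, has moments of all orders bounded in $t$. It is thus a barrier diffusion.

\textbf{Step 4:} We prove uniqueness. Let $Y$ and $Y'$ be barrier diffusions on one probability space whose Brownian motions have the same increments up to time $T$. Write $s=s_j(Y)$ and $s'=s_j(Y')$. By \eqref{sde}, $s>0$ for almost every $t$ and $d\Lambda_j\ge\theta\pi_j\,dt/s$, and likewise for $s'$. Therefore
\[
(s-s')(d\Lambda_j-d\Lambda_j')\le\theta\pi_j\big(2-s'/s-s/s'\big)\,dt\le0 .
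\]
On $(-\infty,T]$, the difference $Y-Y'$ is locally of bounded variation, and we obtain
\[
d\|Y-Y'\|^2\le-(2\mu-\chi)\|Y-Y'\|^2\,dt .
\]
Thus $\E\|Y(T)-Y'(T)\|^2\le Ce^{-(2\mu-\chi)(T-t)}$ for every $t<T$. Hence $Y(T)=Y'(T)$ a.s.

Any two solutions of \eqref{sde} can be realized with a common $W$, conditionally independently given $W$. The law of $Y$ is therefore unique. Definition~\ref{d2} is invariant under time shifts, so $Y$ is stationary. It follows that $Y_k\Rightarrow Y(0)$. By Lemma~\ref{l3}(a),(c), also $e_k/\sqrt{\gamma_k}\Rightarrow Y(0)$, with convergence of all moments.

Now take two copies of a solution that are conditionally independent given the increments of $W$ up to time $T$. They agree at $T$, so $Y(T)$ is a.s.\ a function of these increments. Thus $Y$ is adapted, and It\^o's formula gives
\begin{equation}\label{ito}
d\|Y\|^2=\Big(-2Y^\top AY+\tr(P\Sigma P)+2\theta\sum_{j\in J_0}\pi_j\Big)dt+2Y^\top dW .
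\end{equation}
Taking expectations and using stationarity yields \eqref{mse}.

If $J_0=\emptyset$, then $Y(t)=\int_{-\infty}^te^{-A(t-t')}dW(t')$ is the solution, and it is centered Gaussian. If $j\in J_0$, then $s_j(Y(t))>0$ for almost every $t$. By stationarity and Fubini's theorem, $s_j(Y(0))>0$ a.s., so $Y(0)$ is not centered. This proves (ii).

\textbf{Step 5:} We prove (iii). Here $\chi=0$ and $A=PHP$. Since $\alpha>1/2$, any sequence $Z_l\prec\gamma_l$ satisfies $\sum_{l<k}\E\|Z_l\|=o(\sqrt k)$. This applies to $R_l$, $D_l$ and $y_l-e_l$.

Let $J_0=\emptyset$. Following \cite{polyak}, we divide \eqref{shadow} by the step size and sum by parts:
\[
A\sum_{l<k}y_l+P\sum_{l<k}\xi_l=\frac{y_0}{\gamma_0}-\frac{y_k}{\gamma_{k-1}}+\sum_{l=1}^{k-1}\Big(\frac1{\gamma_l}-\frac1{\gamma_{l-1}}\Big)y_l-\sum_{l<k}(\zeta_l+R_l).
\]
As $\E\|y_l\|=O(l^{-\alpha/2})$, the first three terms on the right are $O(k^{\alpha/2})$ in $L^1$. Moreover, $\E\|\sum_{l<k}\zeta_l\|^2=o(k)$. Since $A$ is invertible on $\cT$,
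\[
\sqrt k(\bar X_k-\xs)+A^\dagger k^{-1/2}\sum\nolimits_{l<k}\xi_l\to0\quad\text{in }L^1 .
\]
The central limit theorem gives \eqref{clt}.

Now let $j\in J_0$ and $b>0$. Let $n_k$ be the number of $l<k$ with $s_j(e_l)\le b\sqrt{\gamma_l}$. By (ii) and Markov's inequality,
\[
\limsup\nolimits_k\Pb(n_k\ge k/2)\le2\,\Pb\big(s_j(Y(0))\le b\big),
\]
and the right side tends to zero as $b\to0$. On the event $\{n_k<k/2\}$, the bound $s_j(e_l)\ge-\bar aD_l$ gives
\[
\sqrt k\,s_j(\bar X_k-\xs)\ge\tfrac b2\sqrt{k\gamma_k}-\bar a\,k^{-1/2}\sum\nolimits_{l<k}D_l .
\]
The first term on the right tends to infinity, and the second tends to zero in $L^1$.
\end{proof}

\section{Examples}\label{sec:ex}
The following examples are analytical; no numerical experiments are reported.

\emph{Power laws.} Let $\gamma_k=\gamma_0(k+1)^{-\alpha}$ and $\ve_k=\ve_0(k+1)^{-\alpha'}$ with $\alpha,\alpha'\ge0$. The conditions \eqref{old} require $1/2<\alpha\le1$ and $\alpha+\alpha'>1$. By \eqref{mono}, the exact range for $\db>0$ is $0<\alpha\le1$ and $\alpha'>0$. The experiments in \cite{dce} use $\alpha=0.8$ and $\db=10^{-6}$. With their choice $\alpha'=0.3$, one may set $\db=0$ and obtain the exact minimizer. With their choice $\alpha'=1.3$, doing so leads to divergence with positive probability on some problems.

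\emph{A fully degenerate problem.} Let $f_i(x)=\frac12\|x-b_i\|^2$, where $b_i$ ranges over $\{-\sigma,\sigma\}^d$ with $\sigma>0$ and $d\ge2$. Impose the $m=d(d-1)/2$ order constraints $x^{(r)}-x^{(r')}\le0$ for $r<r'$. Then $\xs=0$, every constraint belongs to $J_0$, $P=I$ and $\Sigma=\sigma^2I$.

Take uniform sampling, $\gamma_k=1/(k+1)$ and $\theta>1$, so that $A=I/2$. Inside the cone, the coordinate $Y^{(r)}$ has the drift
\[
-\tfrac12Y^{(r)}+\frac\theta m\sum_{r'\ne r}\frac1{Y^{(r)}-Y^{(r')}},
\]
which is that of Dyson's Brownian motion. Applying It\^o's formula to powers of $\|Y\|^2$ in \eqref{ito} gives
\[
\E\|Y\|^{2q}=\big(d\sigma^2+2\theta+2(q-1)\sigma^2\big)\,\E\|Y\|^{2q-2},\qquad q=1,2,\dots
\]
These moments determine a Gamma law. Hence $k\|X_k\|^2$ converges in distribution to the Gamma law with shape $d/2+\theta/\sigma^2$ and scale $2\sigma^2$. The barrier remains visible in the limit although $\delta_k\to0$.

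\emph{Adaptive constraint sampling.} The sampler of \cite{muller} maintains a working set $\mathbb G_k$. If $\mathbb G_k\neq\emptyset$, then with probability $\varpi\in(0,1)$ it draws $j_k$ uniformly from $\mathbb G_k$. In all other cases it draws $j_k$ uniformly from $\overline{1:m}$. The drawn constraint passes a test if $g_{j_k}(X_k)>-\varrho_k$, for a given margin $\varrho_k$. It is then inserted or kept, its counter is reset to zero, and it receives a finite threshold. If it was drawn from $\mathbb G_k$ and fails the test, its counter grows by one. It is removed once the counter exceeds its threshold.

\begin{cor}
Let Assumptions \ref{a1} and \ref{a2} and \eqref{tune} hold, and let $\cM\ne\emptyset$, as is automatic for affine constraints. Run \eqref{sgd} with independent uniform $i_k$ and the above sampler, where $\gamma_k^b\le\varrho_k\to0$ for some $b<1/2$. Then, a.s., $X_k\to\xs$ and $\mathbb G_k=J$ for all large $k$. Under Assumption~\ref{a4}, Theorem~\ref{t2} applies with $\pi_j=(1-\varpi)/m+\varpi/|J|$.
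\end{cor}

\begin{proof}
We follow the informal argument in \cite[Section 3.2]{muller} and supply the rate that it presupposes. Assumption~\ref{a3} holds with $\underline\pi=(1-\varpi)/m$. By Lemma~\ref{l3}(a), $\|e_k\|=o(\varrho_k)$ a.s. Hence, from some time on, a drawn constraint passes the test if and only if it lies in $J$.

By the conditional Borel--Cantelli lemma, each $j\in J$ is drawn after that time, and it then stays in the working set. An index $j\notin J$ is no longer inserted or reset. While it is in $\mathbb G_k$, its counter grows with conditional probability at least $\varpi/m$ per step, so it is eventually removed. The formula for $\pi_j$ follows from $\mathbb G_k=J$.
\end{proof}

\section{Conclusions and Outlook}\label{sec:con}
We have characterized the step size and barrier rules for which relaxed barrier SGD converges almost surely: completely for $\db>0$, and within the stability range \eqref{stab} for $\db=0$. We have also identified the limit law of the error. To first order, sampling the constraints costs nothing if a strictly complementary multiplier exists. Otherwise the barrier contributes the last term of \eqref{mse}, which is at most $\theta$.

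Several questions remain. We do not treat rules for which $\bar a^2\gamma_k/\delta_k$ tends to $2$ or oscillates around it. Theorem~\ref{t2} needs more local smoothness than \cite{dce}, and it excludes curved constraints whose multipliers give different Hessians. It is also asymptotic. Uniform sampling needs about $m$ iterations to see a given constraint, so the length of the transient must depend on $m$. Sharp bounds on that length would quantify the gain from adaptive sampling observed in \cite{muller}.

\section{Appendices}\label{sec:app}

\subsection{Appendix 1}
We prove Lemma~\ref{l1} and drop the index $k$. By \eqref{stab}, there is a $\kappa\in(0,1/2)$ with $(1+\kappa)\bar a^2\gamma\le2(1-2\kappa)\delta$ for large $k$. Young's inequality gives
\begin{align*}
\gamma^2\|v\|^2&\le(1+1/\kappa)\gamma^2\|G\|^2+2(1-2\kappa)\gamma\delta p^2,\\
-2\gamma p\,\nu^\top w&\le-2\gamma pz+2\kappa\gamma\delta p^2+\frac{\gamma}{2\kappa\delta}(z-\nu^\top w)_+^2 .
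\end{align*}
Insert both into $\|w-\gamma v\|^2=\|w\|^2-2\gamma G^\top w-2\gamma p\,\nu^\top w+\gamma^2\|v\|^2$. Since $\gamma/\delta$ is bounded, it remains to show that
\[
pz-(1-\kappa)\delta p^2-Mz_+\ge-C\delta .
\]
If $z<-\delta$, then $pz=-\delta$ and $p<1$, so the left side is at least $-2\delta$. If $z\ge-\delta$, then $z=\delta(p-2)$ and $z_+\le\delta p$. The left side is then at least
\[
\delta\big(\kappa p^2-(M+2)p\big)\ge-\delta(M+2)^2/(4\kappa).
\]

\subsection{Appendix 2}
We first prove Lemma~\ref{l2}, separating large and small steps as in \cite{ms}. Assume $|\zeta_k|\le1$, fix $\eta\in(0,1]$ and put $N:=N_r(\eta)$. By b), $N\ge2$ for large $r$, so that every step in $I_r$ is smaller than $\eta$. Thus $\gamma_k\to0$, and the steps in $I_r$ sum to at most $2$.

The $N-1$ largest steps in $I_r$ sum to less than $\eta$. Each remaining step is therefore at most $\eta/(N-1)$, and their squares sum to at most $2\eta/(N-1)$. By the maximal Azuma--Hoeffding inequality, the partial sums of $\gamma_k\zeta_k$ over the remaining indices exceed $2\sqrt\eta$ in modulus with probability at most $2e^{-(N-1)}\le4\cdot2^{-N}$. This is summable in $r$. The upper limit of the maxima in Lemma~\ref{l2} is thus a.s.\ at most $\eta+2\sqrt\eta$, and $\eta$ is arbitrary.

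Next, \eqref{old} implies \eqref{rules}. This is immediate for a) and c). For b), the Cauchy--Schwarz inequality gives
\[
2^{-N_r(\eta)}\le1/N_r(\eta)\le\eta^{-2}\sum\nolimits_{k\in I_r}\gamma_k^2 .
\]

Finally, let both sequences be non-increasing and let a) hold. The steps in each block sum to a number in $[1,1+\gamma_0]$, so c) is equivalent to $\ve_k\to0$. With $k_r:=\min I_r\ge r$, we have
\[
\eta/\gamma_{k_r}\le N_r(\eta)\le1+\eta/\gamma_{k_{r+1}} .
\]
If $\gamma_k\log k\to0$, the first bound gives $N_r(\eta)/\log r\to\infty$, and b) follows. Conversely, under b) the non-increasing sequence $2^{-\eta/\gamma_{k_r}}$ is summable, hence eventually below $1/r$. As $\eta$ is arbitrary, $\gamma_{k_r}\log r\to0$. For $k\in I_r$ we have $k\gamma_k\le t_k\le(r+1)(1+\gamma_0)$, and therefore
\[
\gamma_k\log k\le\gamma_{k_r}\log\big((r+1)(1+\gamma_0)\big)+\gamma_k\log(1/\gamma_k)\to0 .
\]

\subsection{Appendix 3}
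We prove Lemma~\ref{l3}(a),(b). All recursions are stated for large $k$. Each $X_k$ takes finitely many values, so all its moments are finite. Fix an integer $q\ge2$ and put $M:=(1+\max_j\lambda_j^\circ)/\underline\pi$.

We use a form of Chung's lemma \cite{chung}. For $u_k\ge0$ and $b>0$,
\begin{equation}\label{chung}
u_{k+1}\le(1-\kappa\gamma_k)u_k+C\gamma_k^{b+1}\ \text{ with }\kappa>b\chi\qquad\Longrightarrow\qquad u_k=O(\gamma_k^b).
\end{equation}
Indeed, $(\gamma_k/\gamma_{k+1})^b=1+(b\chi+o(1))\gamma_k$. So $\tilde u_k:=u_k/\gamma_k^b$ satisfies $\tilde u_{k+1}\le(1-\kappa'\gamma_k)\tilde u_k+C\gamma_k$ with $\kappa'>0$, and is bounded.

\emph{Part (a).} Lemma~\ref{l1} with $w=e_k$ gives
\[
\|e_{k+1}\|^2\le\|e_k\|^2-2\gamma_kh_k+C\gamma_k^2(1+\|e_k\|^2),\qquad h_k=G_k^\top e_k+M(z_k)_+ .
\]
Here $|h_k|\le C(\|e_k\|+\|e_k\|^2)$. Since $g_j(X_k)\ge a_j^\top e_k$ for $j\in J$,
\[
\E_kh_k\ge\nabla f(X_k)^\top e_k+\sum\nolimits_j\lambda_j^\circ a_j^\top e_k=(\nabla f(X_k)-c)^\top e_k\ge\mu\|e_k\|^2 .
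\]
Raising the recursion to the power $q$ and expanding binomially, we get
\[
\E_k\|e_{k+1}\|^{2q}\le(1-2q\mu\gamma_k+C\gamma_k^2)\|e_k\|^{2q}+C\sum_{l=2}^{2q}\gamma_k^l\|e_k\|^{2q-l}.
\]
For $l\ge2$ we have $\gamma_k^l\le C\gamma_k^{1+l/2}$. By Young's inequality, the last term is thus at most $\tau\gamma_k\|e_k\|^{2q}+C\gamma_k^{q+1}$ for any fixed $\tau>0$. As $2\mu>\chi$, \eqref{chung} applies with $b=q$. Other exponents follow by Jensen's inequality.

\emph{Part (b).} By Taylor's theorem, for $x=\xs+e$ we have $\|\nabla g_j(x)-a_j\|\le C\|e\|$ and
\begin{equation}\label{taylor}
|g_j(x)-g_j(\xs)-a_j^\top e|+\|\nabla g_j(x)-a_j-H_je\|+\|\nabla f(x)-c-\nabla^2f(\xs)e\|\le C\|e\|^2 .
\end{equation}
These bounds hold on all of $\R^d$, since their left sides grow at most linearly. For $j\notin J$, we also have $g_j(x)\le g_j(\xs)+\bar a\|e\|\le C\|e\|^2$, because $g_j(\xs)<0$.

Let $\hat e_k$ be the projection of $e_k$ onto $\cK$, and put $w_k:=e_k-\hat e_k$. Both vectors have norm at most $\|e_k\|$. Moreover, $D_k=\|w_k\|$ and $D_{k+1}\le\|w_k-\gamma_kv_k\|$. By convexity,
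\[
z_k-\nu_k^\top w_k\le g_{j_k}(\xs)+\nu_k^\top\hat e_k\le C\|e_k\|^2 .
\]
The last step uses $a_{j_k}^\top\hat e_k\le0$ if $j_k\in J$, and $g_{j_k}(\xs)+\bar a\|e_k\|\le C\|e_k\|^2$ otherwise. Put $S_k:=1+\|e_k\|^2/\gamma_k$, which has bounded moments by (a). Lemma~\ref{l1} with $w=w_k$ gives
\begin{equation}\label{Drec}
D_{k+1}^2\le D_k^2-2\gamma_kh_k'+C\gamma_k^2S_k^2,\qquad h_k':=\nabla f_{i_k}(\xs)^\top w_k+M\one\{j_k\in J\}(a_{j_k}^\top e_k)_+ .
\end{equation}
As $a_j^\top e_k\le a_j^\top w_k$ for $j\in J$, we have $|h_k'|\le CD_k$.

Since $c=-\sum_j\lambda_j^\circ a_j$, the cone $\cK$ is the solution set of the inequalities $c^\top y\le0$ and $a_j^\top y\le0$, $j\in J$. By Hoffman's theorem \cite{hoffman}, the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the sum of the violations. Also, $(-c^\top e_k)_+\le\sum_j\lambda_j^\circ(a_j^\top e_k)_+$ and $c^\top w_k=c^\top e_k$. Hence, for some $c_H>0$,
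\[
c_HD_k\le(c^\top e_k)_++\sum_{j\in J}(a_j^\top e_k)_+\le c^\top e_k+M\underline\pi\sum_{j\in J}(a_j^\top e_k)_+\le\E_kh_k' .
\]

Raise \eqref{Drec} to the power $q$ and use $\gamma_kD_k^{2q}\le D_k^{2q-2}(\gamma_kS_k)^2$. For any fixed $\kappa>0$, this gives
\[
\E_kD_{k+1}^{2q}\le(1-\kappa\gamma_k)D_k^{2q}-2qc_H\gamma_kD_k^{2q-1}+C\sum_{l=2}^{2q}D_k^{2q-l}(\gamma_kS_k)^l .
\]
By Young's inequality, $D_k^{2q-l}\gamma_k^{l-1}S_k^l\le\tau D_k^{2q-1}+C\gamma_k^{2q-1}S_k^{4q}$ for $2\le l\le2q$ and any fixed $\tau>0$. For small $\tau$, we obtain
\[
\E D_{k+1}^{2q}\le(1-\kappa\gamma_k)\E D_k^{2q}+C\gamma_k^{2q}.
\]
With $\kappa>(2q-1)\chi$, \eqref{chung} yields $\E D_k^{2q}=O(\gamma_k^{2q-1})$. As $q$ is arbitrary, $D_k\prec\gamma_k$. Finally, $g_j(X_k)_+\le\bar aD_k+C\|e_k\|^2\prec\gamma_k$ for every $j$, and so $p_k\le2+(z_k)_+/\delta_k\prec1$.

\subsection{Appendix 4}
We prove Lemma~\ref{l3}(c). The sequence $y_k$ plays the role of the shadow sequence in \cite{davis}, but it is defined without an active manifold.

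If $\sum_j\lambda_j'a_j=0$ for some $\lambda'$ supported on $J_+$, then $\lambda^\circ+\tau\lambda'\in\cM$ for small $\tau$. Assumption~\ref{a4} then gives $\sum_j\lambda_j'H_j=0$. Consequently, there is a linear map $\cH:\R^d\to\R^{d\times d}$ that vanishes on $\cT$ and satisfies $\cH(a_j)=H_j$ for $j\in J_+$. It obeys $\nabla^2f(\xs)-\cH(c)=H$ and $\|\cH(e_k)\|\le CD_k$. Define
\[
y_k:=P\big(e_k-\cH(e_k)e_k\big),\qquad\hat a_k:=P\big(\nu_k-\cH(\nu_k)e_k\big).
\]
Then $\|y_k-e_k\|\le CD_k(1+\|e_k\|)\prec\gamma_k$ and $\|\hat a_k-Pa_{j_k}\|\le C\|e_k\|\prec\gamma_k^{1/2}$. From $e_{k+1}=e_k-\gamma_kv_k$ and the linearity of $\cH$,
\[
y_{k+1}-y_k=-\gamma_kP\big(G_k-\cH(G_k)e_k\big)-\gamma_kp_k\hat a_k+\gamma_kP\cH(e_{k+1})v_k .
\]
The third term is $\prec\gamma_k^2$, because $v_k\prec1$ and $D_{k+1}\prec\gamma_k$.

For the first term, put $\zeta_k:=P\big(G_k-\nabla f(X_k)-\xi_k-\cH(\xi_k)e_k\big)$. Then $\E_k\zeta_k=0$ and $\|\zeta_k\|\le C\|e_k\|$. From $Pc=0$, $\|G_k-c-\xi_k\|\le L\|e_k\|$ and \eqref{taylor}, we get
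\[
\big\|P\big(G_k-\cH(G_k)e_k\big)-(PHe_k+P\xi_k+\zeta_k)\big\|\le C\|e_k\|^2\prec\gamma_k .
\]
Replacing $PHe_k$ by $PHy_k$ causes a further error $\prec\gamma_k$.

It remains to show that $\one\{j_k\notin J_0\}\,p_k\hat a_k\prec\gamma_k$. If $j_k=j\in J_+$, then $Pa_j=0$ and $\cH(a_j)=H_j$. The first-order terms in $\hat a_k$ therefore cancel, and \eqref{taylor} gives $\|\hat a_k\|\le C\|e_k\|^2$. Together with $p_k\prec1$, this settles the case.

If $j_k=j\notin J$, put $b:=|g_j(\xs)|/2$. When $z_k\le-b$, we have $p_k\le\delta_k/b$ for large $k$. When $z_k>-b$, we have $\|e_k\|\ge b/\bar a$, and so $p_k\le2+\bar a\|e_k\|/\delta_k\le C\|e_k\|^4/\delta_k$. Both bounds are $\prec\gamma_k$, and $\hat a_k\prec1$. Collecting the remainders in $R_k$ gives \eqref{shadow}.

\end{document}
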